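# A Short Proof of the Convergence Rate of a Dynamic High Dimensional Covariance Matrix Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Box and Zhang estimate a large conditional covariance matrix through a factor model with single-index loadings and GARCH errors. We give a short, self-contained proof of their rate of convergence. The index is handled by Pythagoras' theorem, and the GARCH parameters by one comparison of likelihood values. Neither estimator has to be expanded asymptotically. The printed theorem needs two corrections, one at the boundary of the factor support and one for oversmoothed loadings. We make both, and show by example that each is necessary.

**KEY WORDS**: Alternating projections, factor models, GARCH, high dimensional covariance matrices, single-index models.

**SHORT TITLE**: A Short Proof for Dynamic Covariance Matrices.

## 1 Introduction

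A covariance matrix of large dimension can be estimated well only if it has some structure, such as sparsity (Bickel and Levina, 2008) or a few common factors (Fan, Fan and Lv, 2008). In portfolio allocation the matrix should also respond to recent data. Guo, Box and Zhang (2015), henceforth GBZ, proposed a model that meets both needs. Other dynamic structures were later studied by Chen, Li and Linton (2019), Ke, Lian and Zhang (2022) and Yang, Lian and Zhang (2023).

Let $Y_t$ have dimension $p=p_n$, and let $X_t$ be a factor of fixed dimension $q$. Write $U_t=X_{t-1}$, $Z_t=U_t^T\beta$ and $W_t=(1,X_t^T)^T$. The model is
$$Y_t=G(Z_t)W_t+\epsilon_t,\qquad G=(\mathbf g,\Phi),\quad \|\beta\|=1,\quad \beta_1>0.\tag{1.1}$$
The errors $\epsilon_{k,t}=\sigma_{k,t}\eta_{k,t}$ are conditionally uncorrelated across $k$, and
$$\sigma_{k,t}^2=\alpha_{k,0}+\sum_{i=1}^m\alpha_{k,i}\epsilon_{k,t-i}^2+\sum_{j=1}^s\gamma_{k,j}\sigma_{k,t-j}^2 .\tag{1.2}$$
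Collect the coefficients of (1.2) in $\theta_k$. With $\Sigma_x(x)=\mathrm{cov}(X_t\mid U_t=x)$ and $\Sigma_0=\mathrm{diag}(\sigma^2_{k,n+1})$, the target is
$$\Sigma=\mathrm{cov}(Y_{n+1}\mid\mathcal F_n)=\Phi(X_n^T\beta)\,\Sigma_x(X_n)\,\Phi(X_n^T\beta)^T+\Sigma_0 .$$

The main result of GBZ, their Theorem 2, is a rate for a plug-in estimator of $\Sigma$. (We refer throughout to the 2015 arXiv version.) Theirs is the only proof we know. It derives asymptotic representations of the local linear fit and of $\hat\beta$. It then treats the GARCH likelihood through nine auxiliary claims on consistency, the score, the Hessian and third derivatives, using mixing of GARCH processes and a Nagaev-type inequality.

We replace this by three observations.

1. One round of the algorithm for $\beta$ consists of two orthogonal projections. It contracts by Pythagoras' theorem, so no limiting matrix has to be identified.
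2. The GARCH criterion is no larger at $\hat\theta_k$ than at $\theta_k$. One quadratic lower bound then gives both consistency and the rate.
3. The criterion is holomorphic in the residual errors. Cauchy's estimates therefore control the effect of using residuals.

The only substantial result quoted in the proof is a Bernstein inequality for bounded mixing sequences.

Several ingredients are borrowed. The algorithm is of the type introduced by Xia, Tong, Li and Zhu (2002), whose contraction Xia (2006) obtained by expansion. Projection arguments for smoothing algorithms appear in Mammen, Linton and Nielsen (1999); see also Andresen and Spokoiny (2015). Comparing criterion values is standard (van de Geer, 2000). The ARCH($\infty$) form and identification by coprimality follow Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004). Our lower bound is a block small-ball argument in the spirit of Simchowitz *et al.* (2018). The final matrix decomposition is that of Fan, Fan and Lv (2008) and GBZ.

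Section 2 recalls the estimator. Section 3 states the results and compares them with the printed theorem. Conditions and proofs are in the appendix.

## 2 Estimation procedure

Sums over $t$ run from $2$ to $n$ unless stated otherwise. For a centre $x$, an index $b$ and a bandwidth $\hbar$, put $u_t=(U_t-x)^Tb/\hbar$. The *local fit* $(\hat A,\hat B)$ minimises
$$\sum_tK(u_t)\,\|Y_t-(A+\hbar u_tB)W_t\|^2 .$$

### 2.1 Estimation of $\beta$

Write $U_{tj}=U_t-U_j$. Given $b$, compute the local fits $(\hat A_j,\hat B_j)$ at the centres $U_j$ with bandwidth $h$. Then minimise
$$\sum_{t,j}K(U_{tj}^Tb/h)\,\|Y_t-(\hat A_j+U_{tj}^Tb'\,\hat B_j)W_t\|^2$$
over $b'\in\mathbb R^q$. Rescale the minimiser to a unit vector $b^+$ with positive first coordinate, and repeat.

As in the proof of GBZ, the iteration starts within $c_0h$ of $\beta$, for a small constant $c_0$. We let $\hat\beta$ be any limit point.

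### 2.2 Estimation of $\Phi(\cdot)$, $\mathbf g(\cdot)$ and $\Sigma_x(\cdot)$

The estimator $\hat G(x^T\hat\beta)$ is the matrix $\hat A$ for $b=\hat\beta$ and $\hbar=h_1$. The estimator $\hat\Sigma_x(x)$ is the covariance matrix of $X_2,\dots,X_n$ under weights proportional to $K_{x,t}=K(\|U_t-x\|/h_2)$.

### 2.3 Estimation of $\Sigma_0$

For series $k$, let $r_t$ be the $k$th coordinate of $Y_t-\hat G(U_t^T\hat\beta)W_t$. Run (1.2) with parameter $\theta$ and with $r_t$ in place of $\epsilon_{k,t}$, each starting value being $\alpha_0$ or a squared residual. Call the result $\tilde v_t(\theta)$. Then $\hat\theta_k$ minimises
$$Q(\theta)=\sum_t\{r_t^2/\tilde v_t(\theta)+\log\tilde v_t(\theta)\}$$
over a compact set $\Lambda$, and $\hat\sigma^2_{k,n+1}=\tilde v_{n+1}(\hat\theta_k)$. Substituting all these estimators into $\Sigma$ gives $\hat\Sigma$.

## 3 Asymptotic properties

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise norms, and $\|M\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$. Put
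$$\omega=\sqrt{\frac{\log n}{n}},\quad \delta(\hbar)=\hbar^2+\sqrt{\frac{\log n}{n\hbar}},\quad\delta_1=\delta(h_1),\quad \delta_2=h_2^2+\sqrt{\frac{\log n}{nh_2^q}},$$
$$S_{k,t}=3+\sum_{i\ge1}i^{-2}\epsilon_{k,t-i}^2,\qquad H_{k,t}=\log S_{k,t},\qquad \bar H=p^{-1}\sum_kH_{k,n+1}^2 .$$

**Theorem 1.** *Under the conditions of Appendix A, for large $n$ and with probability at least $1-n^{-(1+\varepsilon)}$:*

(I) $\|\hat\beta-\beta\|\le C\omega$;

(II) $\sup_{x\in\mathcal X}\|\hat G(x^T\hat\beta)-G(x^T\beta)\|_\infty\le C\delta_1$;

(III) $\max_k\|\hat\theta_k-\theta_k\|\le C(h_1^2+\delta_1/\log n)$;

(IV) $|\hat\sigma^2_{k,n+1}/\sigma^2_{k,n+1}-1|\le C(\delta_1+H_{k,n+1}h_1^2)$ *and* $H_{k,n+1}\le\log n$ *for all $k$.*

Theorem 2 of GBZ asserts that, with the same probability,
$$\|\hat\Sigma-\Sigma\|_\Sigma^2\le C\,(p\,\delta_1^4+\delta_1^2+p^{-1}\delta_2^2).\tag{3.1}$$

Fix constants $c_*,C_*>0$. Let $\mathcal X_n$ be the set of points $x$ in the support $\mathcal X$ of $X_t$ at which the local constant smoother has its usual mass and bias:
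$$EK_{x,t}\ge c_*h_2^q,\qquad \Big\|\frac{E(K_{x,t}W_tW_t^T)}{EK_{x,t}}-E(W_tW_t^T\mid U_t=x)\Big\|\le C_*h_2^2 .$$
Lemma D.1(ii) of GBZ tacitly takes $\mathcal X_n=\mathcal X$. If the density of $X_t$ and $E(W_tW_t^T\mid U_t=x)$ have two bounded derivatives, Taylor's formula shows that, for suitable constants, $\mathcal X_n$ contains every point whose kernel window lies inside $\mathcal X$.

**Theorem 2.** *Under the conditions of Appendix A, for large $n$ and with probability at least $1-n^{-(1+\varepsilon)}$, $X_n\in\mathcal X_n$ implies*
$$\|\hat\Sigma-\Sigma\|_\Sigma^2\le C\,(p\,\delta_1^4+\delta_1^2+p^{-1}\delta_2^2+\bar Hh_1^4),\qquad \bar H\le\log^2n .\tag{3.2}$$
*In particular, let $\mathcal X_n=\mathcal X$ and $h_1\asymp n^{-\tau_1}$.*

(a) *If $\tau_1>1/5$, then (3.1) holds with probability at least $1-n^{-(1+\varepsilon)}$.*

(b) *For every admissible $\tau_1$, (3.1) holds on the same event whenever $\bar H$ is bounded by a constant. Since $E\bar H\le C$, it always holds in the $O_P$ sense.*

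Thus Theorem 2 departs from the printed statement through $\mathcal X_n$ and $\bar H$. Neither can be removed.

**Proposition 1.** *There are models satisfying all the assumptions of GBZ in which, for every $C$ and $\varepsilon>0$, (3.1) fails with probability greater than $n^{-(1+\varepsilon)}$ for large $n$:*

(i) *with $\tau_1>1/5$ and $\mathcal X_n\ne\mathcal X$;*

(ii) *with $\mathcal X_n=\mathcal X$ and any $\tau_1\in(1/6,1/5)$.*

**Remark 1.** The factor $\bar H$ is lost in part (b) of the proof of Lemma D.2 of GBZ, where a weighted sum of powers of past errors is treated as bounded. We do not decide whether it is needed when $\tau_1$ equals $1/5$. The linear expansion of $\hat\beta$ in their Theorem 1(I) is not required for Theorem 2, and we do not reprove it.

# APPENDIX

## Appendix A: Regularity conditions

The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on $n$ or $k$.

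**A1.** $\{X_t\}$ is a stationary Markov process with bounded support $\mathcal X$, independent of the errors.

**A2.** Its strong mixing coefficients satisfy $\alpha(j)\le C\rho^j$.

**A3.** (i) $K$ is a symmetric Lipschitz density with bounded support. (ii) The density of $Z_t$ lies between $c$ and $C$ on the interval $\mathcal Z=\{x^T\beta:x\in\mathcal X\}$. (iii) The density of $X_t$ is at least $c$ on $\mathcal X$, and the densities of $(X_1,X_j)$, $j\ge2$, are at most $C$.

**A4.** The entries of $\dot G$ and $\ddot G$ are bounded by $C$ on $\mathcal Z$.

**A5.** If $q\ge2$, then $p^{-1}E\|\dot G(Z_t)\|_F^2\ge c$, and $E(W_tW_t^T\mid Z_t=z)$ and $E(U_t\otimes W_tW_t^T\mid Z_t=z)$ are Lipschitz in $z$.

**B1.** Each error series is a strictly stationary causal GARCH process with $E\sigma_{k,t}^{2d}\le C$, where $d>4$.

**B2.** For each $k$, the $\eta_{k,t}$ are i.i.d. with mean $0$, variance $1$, $E|\eta_{k,t}|^{2d}\le C$, and density at least $c$ on $[-c,c]$.

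**B3.** $\theta_k\in\Lambda$, a compact subset of $(c,\infty)^{m+s+1}$.

**B4.** The $\theta_k$ lie in a compact subset of $\Lambda$ on which $\mathcal A(z)=\sum_{i=1}^m\alpha_iz^i$ and $\mathcal B(z)=1-\sum_{j=1}^s\gamma_jz^j$ have no common root.

**C1–C3.** $h\asymp n^{-\tau}$, $h_1\asymp n^{-\tau_1}$ and $h_2\asymp n^{-\tau_2}$, where $1/6<\tau,\tau_1<1/4$ and $1/(2q+4)<\tau_2<1/(2q+2)$. Also $p\le Cn^{d/2-2-2\varepsilon}$.

These are the conditions of GBZ, read as their proof uses them: constants are uniform in $k$, mixing coefficients decay, $\mathcal Z$ is an interval, and bandwidths have exact orders. There are three differences.

- We need neither their pervasiveness condition (C4) nor third derivatives of $G$. The lower bound in A5 is a consequence of their (A5).
- GBZ impose A3(ii) for every $b$ near $\beta$, which is impossible when $q\ge2$. For almost every $b$, the maximum of $x^Tb$ on $\mathcal X$ is attained at a single point, so a bounded density gives mass $o(u)$ to the cap of depth $u$. We impose A3(ii) at $\beta$ only. Independent factors, uniform on a cylinder with axis $\beta$, meet all our conditions on $X_t$.
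- The Lipschitz property in A5 is not listed by GBZ, but it underlies the $O(h)$ remainders in their Lemma B.2. It concerns only $q\ge2$, where their design condition must be replaced in any case.

## Appendix B: Proof of Theorem 1 (I)–(II)

For vectors and matrices, $O(\cdot)$ is meant entrywise.

**Lemma B.1.** *Fix $A>0$. Each statement below holds outside an event of probability $2n^{-A}$.*

(a) *Let $\xi_t$ be martingale differences with conditional variances $\nu_t$, and fix $\lambda>0$. If $\lambda\max|\xi_t|\le1$, then*
$$\Big|\sum\xi_t\Big|\le\lambda\sum\nu_t+A\lambda^{-1}\log n .$$

(b) *Let $\varphi_t=\varphi(U_t,X_t)$ be bounded and vanish unless $U_t$ lies in a given set of probability $O(\pi)$, where $\pi\ge n^{-1/2}$. For bounded constants $a_t$,*
$$\Big|\sum a_t(\varphi_t-E\varphi_t)\Big|\le C(n\pi\log n)^{1/2}.$$

**Proof.** (a) We have $\exp(y)1\{y\le1\}\le1+y+y^2$. Hence the products of $\exp(\pm\lambda\xi_t-\lambda^2\nu_t)1\{\pm\lambda\xi_t\le1\}$ are supermartingales, and Markov's inequality applies. This is the argument of Freedman (1975).

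(b) We use Theorem 2 of Merlevède, Peligrad and Rio (2009). For centred variables $\xi_t$, bounded by $M$ and geometrically strongly mixing, it gives
$$P\Big(\Big|\sum\xi_t\Big|\ge y\Big)\le2\exp\Big\{-\frac{cy^2}{nv^2+M^2+yM\log^2n}\Big\},$$
where $v^2=\sup_t\{\mathrm{var}\,\xi_t+2\sum_{u>t}|\mathrm{cov}(\xi_t,\xi_u)|\}$. By A2 and A3(iii), the covariance at lag $j\ge1$ is at most $C\min(\pi^2,\rho^j)\le C\pi\rho^{j/2}$. So $v^2\le C\pi$. ∎

**Uniformity.** Since $A$ is arbitrary, Lemma B.1 holds simultaneously for polynomially many sums, and in particular for all $k$. Our sums also depend on parameters such as $x$, $b$ and $\theta$. These range over bounded sets of fixed dimension, with Lipschitz constants at most $n^C$. Applying the lemma on a grid of mesh $n^{-C'}$ makes the bounds uniform in them. We do this without further comment, and work outside all exceptional events.

We drop $k$ when a single series is considered. Put $L=n^{1/2}/\log^3n$.

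**Lemma B.2.** *Outside an event of probability $o(n^{-1-\varepsilon})$, for all $k$:*

(i) *$\eta_t^2,\sigma_t^2,\epsilon_t^2,S_t\le L$ for $1\le t\le n+1$;*

(ii) *$\sum_t(\eta_t^4+\sigma_t^2+\epsilon_t^2+S_t)\le Cn$;*

(iii) *$|\sum a_t\epsilon_t|\le C(N\log n)^{1/2}$ for each given family of bounded weights $a_t$ that depend only on the factors and have $O(N)$ nonzero terms, where $N\ge n^{3/4}$.*

**Proof.** The variables in (i) have bounded $d$th moments. So (i) fails with probability at most $CnpL^{-d}=o(n^{-1-\varepsilon})$. The bound on $\sum\eta_t^4$ is Lemma B.1(a) for the centred $\min(\eta_t^4,L^2)$, with $\lambda=L^{-2}$.

Condition on the factors. The $\xi_t=\epsilon_t^2-\sigma_t^2$ are martingale differences with $|\xi_t|\le L$ and $\nu_t\le CL\sigma_t^2\le CL^2$. By (1.2), with missing coefficients set to zero,
$$\sigma_t^2=\alpha_0+\sum_{i\ge1}(\alpha_i+\gamma_i)\sigma_{t-i}^2+\sum_{i\ge1}\alpha_i\xi_{t-i},\qquad \sum_{i\ge1}(\alpha_i+\gamma_i)=1-\frac{\alpha_0}{E\sigma_t^2}\le1-c.$$
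So each of $\sigma_t^2$, $\epsilon_t^2$ and $S_t$ equals its mean plus $\sum_{i\ge0}\psi_i\xi_{t-i}$, with $0\le\psi_i\le C(1+i)^{-2}$. Its sum over a set $I$ of times is therefore at most
$$C|I|+\sum_{u=1}^na'_u\xi_u+C\sum_{t=1}^n\sum_{i\ge t}i^{-2}|\xi_{t-i}|,$$
with bounded $a'_u$. The last term has $L^d$ norm $O(\log n)$. It is thus at most $n^{1/2}$ for all $k$, outside probability $o(n^{-2})$.

Lemma B.1(a) with $\lambda=n^{-1}\log n$ now gives (ii). Consequently $\sum\nu_t\le CLn$, and $\lambda=n^{-3/4}\log n$ gives $\sum_{t\in I}\sigma_t^2\le C(|I|+n^{3/4})$. For (iii), let $I$ be the support of the weights and apply Lemma B.1(a) to $a_t\epsilon_t$ with $\lambda=(\log n/N)^{1/2}$. ∎

**Lemma B.3.** *Let $\hbar\in\{h,h_1\}$, $x\in\mathcal X$, $z=x^T\beta$ and $e=\|b-\beta\|\le c_1\hbar$, with $c_1$ small. Let $V_t$ be the coordinates of the projection of $U_t-x$ on $\beta^\perp$. Then $O(n\hbar)$ of the weights $K(u_t)$ are nonzero, and*
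$$\frac1{n\hbar}\sum_tK(u_t)\,\{(1,u_t,V_t^T)^T\otimes W_t\}^{\otimes2}\ge cI,\tag{B.1}$$
*where $a^{\otimes 2}=aa^T$. Moreover,*
$$\big(\hat A-G(z),\ \hbar\hat B-\hbar\dot G(z)\big)=\sum_t\epsilon_t\,l_t(x,b)^T+O(\hbar^2+e)=O(\delta(\hbar)+e),\tag{B.2}$$
*where $l_t(x,b)=O(1/(n\hbar))$ are the least squares weights.*

**Proof.** A nonzero weight requires $|Z_t-z|\le C\hbar$. The count follows from Lemma B.1(b), applied to a partition of $\mathcal Z$ into intervals of length about $\hbar$.

A bounded random vector $V$ with bounded density gives mass at most $1/2$ to every sufficiently thin slab. Hence $E\{(1,V^T)^T\}^{\otimes2}\ge cI$. By A3(iii) this applies to $X_t$ given $U_t$, so
$$E(W_tW_t^T\mid U_t)\ge cI,\qquad\Sigma_x(U_t)\ge cI.\tag{B.3}$$

Take first $b=\beta$. Since $K$ is symmetric, there is an interval $J$ of fixed length with $K\ge c$ on $J$ and $z+\hbar J\subset\mathcal Z$. The event $u_t\in J$ has probability at least $c\hbar$, and given this event $(u_t,V_t)$ has a bounded density. With (B.3), this proves (B.1) in expectation. The sampling error is $o(1)$ by Lemma B.1(b). Moving from $\beta$ to $b$ changes the matrix by $O(e/\hbar)$, because $K$ is Lipschitz.

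The bound on $l_t$ follows from (B.1). On the kernel window,
$$Y_t=\{G(z)+\hbar u_t\dot G(z)\}W_t+O(\hbar^2+e)+\epsilon_t .$$
Least squares reproduces the first term exactly, and Lemma B.2(iii) bounds the noise. ∎

For a unit vector $b$ near $\beta$, put $v_b=b/(b^T\beta)-\beta$. Then $v_b\in\beta^\perp$ and $\|v_b\|\asymp\|b-\beta\|$.

**Lemma B.4.** *Let $q\ge2$. There is a norm $N(v)\asymp\|v\|$ on $\beta^\perp$, not depending on $b$, such that $e=\|b-\beta\|\le c_1h$ implies*
$$N(v_{b^+})\le(1-c)N(v_b)+C\omega .$$

**Proof.** Put $\kappa=(e+\delta(h))/h\le c_1+o(1)$. This is as small as we wish once $c_1$ is small.

**(a) The two projections.** Let $u_{tj}=U_{tj}^Tb/h$. On arrays $f_{tj}\in\mathbb R^p$, use the inner product with
$$|f|^2=(n^2hp)^{-1}\sum_{t,j}K(u_{tj})\|f_{tj}\|^2 .$$
Let $P$ be the orthogonal projection onto the arrays $(A_j+u_{tj}B_j)W_t$, and let $P^\perp=I-P$. For $w=(v,\lambda)\in\beta^\perp\times\mathbb R$, define
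$$(Tw)_{tj}=(U_{tj}^Tv+\lambda u_{tj})\,\dot G(Z_j)W_t .$$
Define $\hat T$ in the same way with $\hat B_j$ for $\dot G(Z_j)$, and let $\Pi$ project onto its range.

The local fits leave the residual $P^\perp Y$. The second step therefore returns
$$b'=b+y+\lambda b/h,\qquad\text{where }\ \hat T(y,\lambda)=\Pi P^\perp Y.$$

By A5 and Lemma B.1(b), $(np)^{-1}\sum_j\|\dot G(Z_j)\|_F^2\ge c$. Applying (B.1) for each $j$ and each row, and then (B.2), gives
$$|Tw|\asymp\|w\|,\qquad|P^\perp Tw|\ge c\|v\|,\qquad|(\hat T-T)w|\le C\kappa\|w\|.\tag{B.4}$$
The first two bounds thus hold for $\hat T$ too.

Let $N(v)$ be $\min_\lambda|T(v,\lambda)|$, computed at $b=\beta$. Moving from $\beta$ to $b$ changes $|Tw|^2$ by $O(\kappa)\|w\|^2$. Hence
$$\min_\lambda|\hat T(v,\lambda)|=(1+O(\kappa))N(v).\tag{B.5}$$

**(b) The error term.** Let $R_{tj}=G(Z_t)-G(Z_j)-(Z_t-Z_j)\dot G(Z_j)$, which is $O(h^2)$ on the window. Let $\mathcal E_{tj}=R_{tj}W_t+\epsilon_t$. We claim that
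$$|\Pi P^\perp\mathcal E|\le C(\kappa e+\omega).\tag{B.6}$$
Since $P^\perp\hat T(0,\lambda)=0$, it suffices by (B.4) to bound $\langle\hat Tw,P^\perp\mathcal E\rangle$ for $w=(v,0)$ with $\|v\|=1$. We split it into three parts, and use that $\delta(h)^2/h=O(\omega)$ by C1.

*The part $\langle(\hat T-T)w,P^\perp\mathcal E\rangle$.* By Lemmas B.2(iii) and B.3, for each $j$,
$$(nh)^{-1}\sum_tK(u_{tj})\,U_{tj}^Tv\,(P^\perp\mathcal E)_{tj}W_t^T=O(\delta(h)).$$
Also $\hat B_j-\dot G(Z_j)=O(\kappa)$. So this part is $O(\kappa\delta(h))=O(\kappa e+\omega)$.

*The part $\langle P^\perp Tw,\epsilon\rangle$.* It equals $(np)^{-1}\sum_{k,t}a_{k,t}\epsilon_{k,t}$. The weights depend only on the factors and are bounded, by Lemma B.3. By Lemma B.2(iii), this part is $O(\omega)$.

*The part $\langle Tw,P^\perp(RW)\rangle$.* Put
$$M(z)=E(U_t^Tv\,W_tW_t^T\mid Z_t=z)\,E(W_tW_t^T\mid Z_t=z)^{-1},\qquad \Xi_t=U_t^Tv\,W_t-M(Z_t)W_t .$$
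Then $E(\Xi_tW_t^T\mid Z_t)=0$, and $M$ is Lipschitz by A5 and (B.3). Up to an element of the range of $P$, we have $Tw=\dot G(Z_j)\Xi_t+O(h)$. The $O(h)$ term contributes $O(h^3)$.

Next, $P^\perp(RW)=(R_{tj}-A_j-u_{tj}B_j)W_t$ with $A_j,B_j=O(h^2)$. Replacing $b$ by $\beta$ in $u_{tj}$ and $K(u_{tj})$ costs $O(he)=O(\kappa e)$. For each $j$ and $k$, the remaining sum over $t$ is a combination, with coefficients $O(h^2)$, of entries of
$$\sum_tK\Big(\frac{Z_t-z}h\Big)\psi(Z_t,z)\,\Xi_tW_t^T\quad\text{at }z=Z_j .$$
Here $\psi$ is $1$, $(Z_t-z)/h$, or an entry of the Taylor remainder divided by $h^2$. For fixed $z$ these sums have mean zero, so they are $O((nh\log n)^{1/2})$ uniformly in $z$. Their contribution is $O(h^2\delta(h))=O(\omega)$. This proves (B.6).

**(c) Contraction.** Take $w=(v_b,\lambda_0)$ with $\lambda_0$ minimising $|\hat Tw|$, so that $\|w\|\asymp e$. Since $\beta=b/(b^T\beta)-v_b$, the model gives $P^\perp Y=P^\perp(\mathcal E-Tw)$. Therefore
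$$\hat T\{w+(y,\lambda)\}=\Pi\{P\hat Tw+P^\perp(\hat T-T)w+P^\perp\mathcal E\}.$$
By Pythagoras' theorem and (B.4),
$$|P\hat Tw|^2=|\hat Tw|^2-|P^\perp\hat Tw|^2\le(1-c)^2|\hat Tw|^2 .$$
With (B.5) and (B.6) we obtain
$$N(v_b+y)\le(1-c+C\kappa)N(v_b)+C\omega,\qquad\|(y,\lambda)\|\le C(e+\omega).$$
In particular $\lambda/h=O(\kappa)$. So $b'$ is close to $\beta$, no sign change occurs, and
$$v_{b^+}=v_b+\frac{y}{(1+\lambda/h)\,b^T\beta}=v_b+y+O(\kappa(e+\omega)).$$
Taking $c_1$ small completes the proof. ∎

**Proof of Theorem 1 (I) and (II).** If $q=1$, then $\hat\beta=\beta=1$. Otherwise take $c_0$ small relative to $c_1$. Since $\omega=o(h)$, Lemma B.4 keeps every iterate within $c_1h$ of $\beta$. The $i$th iterate is then within $C\{(1-c)^ih+\omega\}$ of $\beta$, which gives (I). Part (II) is (B.2) with $\hbar=h_1$ and $e\le C\omega$. ∎

## Appendix C: Proof of Theorem 1 (III)–(IV)

Fix a series, with true parameter $\theta^\circ$, and now write $e=\|\theta-\theta^\circ\|$. Let $\hat\Delta_t=r_t-\epsilon_t$ for $2\le t\le n$, and $\hat\Delta_t=0$ otherwise. By (II), $\max|\hat\Delta_t|\le C\delta_1$.

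Lemma B.2 gives $Q(\theta^\circ)\le Cn$. If $\sum\gamma_j\ge1-\iota$, then $\tilde v_t\ge c+(1-\iota)\min_{1\le j\le s}\tilde v_{t-j}$. In that case $\tilde v_t\ge c/(2\iota)$ after boundedly many steps, so $Q(\theta)>Q(\theta^\circ)$ for a small constant $\iota$. We may therefore work on the convex set
$$\Lambda'=\Big\{\theta\in[c,C]^{m+s+1}:\ \sum\gamma_j\le1-\iota\Big\}.$$

On $\Lambda'$ we have $\mathcal A(z)/\mathcal B(z)=\sum_{i\ge1}\pi_iz^i$ with $0\le\pi_i\le C\rho^i$. For $\Delta$ supported on $\{2,\dots,n\}$, define
$$v_t(\theta,\Delta)=\frac{\alpha_0}{\mathcal B(1)}+\sum_{i\ge1}\pi_i(\epsilon_{t-i}+\Delta_{t-i})^2,\qquad \ell_t(\theta,\Delta)=\frac{(\epsilon_t+\Delta_t)^2}{v_t(\theta,\Delta)}+\log v_t(\theta,\Delta).$$
Then $v_t(\theta^\circ,0)=\sigma_t^2$ and $c\le v_t(\theta,0)\le CS_t$.

The starting values are $O(L)$ and are forgotten geometrically. Hence $\tilde v_t(\theta)=v_t(\theta,\hat\Delta)+O(n^{-2})$ for $t>t_0=C\log n$. For $t\le t_0$, note that $\tilde v_t$ is a polynomial in $\theta$ of degree at most $t$ with nonnegative coefficients. So $\|\partial_\theta\log\tilde v_t\|\le Ct$, and these early terms of $Q$ have total gradient $O(Lt_0^2)=O(n^{1/2})$. Thus $Q(\hat\theta)\le Q(\theta^\circ)$ yields
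$$F(\hat\theta,\hat\Delta)\le C(n^{1/2}\|\hat\theta-\theta^\circ\|+1),\qquad F(\theta,\Delta)=\sum_{t_0<t\le n}\{\ell_t(\theta,\Delta)-\ell_t(\theta^\circ,\Delta)\}.\tag{C.1}$$

**Lemma C.1.** *Let $\theta\in\Lambda'$ and $a\le1$. If $\Delta$ is complex with $|\Delta_{t-i}|\le a(1+i)^2$ for all $i\ge0$, then*
$$|v_t(\theta,\Delta)/v_t(\theta,0)-1|\le Ca,\qquad\|\partial_\theta v_t(\theta,\Delta)\|\le CH_t\,v_t(\theta,0).$$
*In particular, $|\log\{v_t(\theta,0)/\sigma_t^2\}|\le CeH_t$.*

**Proof.** Since $\sum\pi_i|\Delta_{t-i}|^2\le Ca^2$, the first bound follows from the Cauchy–Schwarz inequality.

Each $\pi_i$ is a polynomial in $\theta$ of degree at most $i$ with nonnegative coefficients. So $\|\partial_\theta\pi_i\|\le Ci\pi_i$, and the gradient is at most $C+C\sum i\pi_i\epsilon_{t-i}^2$. The terms with $i\le C'H_t$ sum to at most $C'H_tv_t(\theta,0)$. The others sum to at most $CS_t\max_{i>C'H_t}i^3\rho^i$, which is bounded if $C'$ is large. ∎

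**Lemma C.2.** *Uniformly on $\Lambda'$, $F(\theta,0)\ge cne^2-C\log n$.*

**Proof.** Put $x_t=\sigma_t^2/v_t(\theta,0)$ and $\phi(x)=x-1-\log x$. Note that $\phi(x)\ge(x-1)^2/\{2\max(1,x)\}$. We have
$$F(\theta,0)=\sum\phi(x_t)+\sum(\eta_t^2-1)(x_t-1).$$

**(a) The martingale.** Apply Lemma B.1(a) to the second sum.

- If $e\le1/\log n$, then $|x_t-1|\le CeH_t$, and $\sum H_t^2\le\sum S_t\le Cn$. The choice $\lambda=\omega/e$ gives the bound $Cne\omega$.
- If $e>1/\log n$, the increments are $O(L)$, with conditional variances at most $CL\phi(x_t)$. The choice $\lambda=c/L$ gives the bound $\frac12\sum\phi(x_t)+CL\log n$, and $L\log n\le ne\omega$.

In both cases $F(\theta,0)\ge\frac12\sum\phi(x_t)-Cne\omega$. Since $n\omega^2=\log n$, it remains to show that $\sum\phi(x_t)\ge cne^2-C\log n$.

**(b) Identification.** Let $r=m+s$, and let $e'$ be the norm of $\theta-\theta^\circ$ without its first coordinate. Consider the identity
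$$(\mathcal A-\mathcal A^\circ)\mathcal B^\circ-\mathcal A^\circ(\mathcal B-\mathcal B^\circ)=\mathcal B\mathcal B^\circ\sum_i(\pi_i-\pi_i^\circ)z^i .$$
The left side has degree at most $r$ and is linear in $(\mathcal A-\mathcal A^\circ,\mathcal B-\mathcal B^\circ)$.

This linear map is injective. If the left side vanishes, B4 makes $\mathcal B^\circ$ divide $\mathcal B-\mathcal B^\circ$. The latter has degree at most $s=\deg\mathcal B^\circ$ and vanishes at $0$, so it is zero, and then $\mathcal A=\mathcal A^\circ$. By compactness, the inverse is bounded uniformly in $k$. Comparing coefficients up to degree $r$ gives
$$e'^2\le C\sum_{i\le r}(\pi_i-\pi_i^\circ)^2 .$$

**(c) A small cube.** Condition on the innovations before time $t-r$, and suppose that $S_{t-r}\le C_1$. As long as the subsequent errors stay in $[-c,c]$, the volatilities stay bounded. By B2, $(\epsilon_{t-r},\dots,\epsilon_{t-1})$ therefore has density at least $c$ on a fixed small cube. On that cube,
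$$\chi_t:=\min\{\phi(x_t),1\}\ge c\,\{v_t(\theta,0)-\sigma_t^2\}^2 .$$

The difference $v_t(\theta,0)-\sigma_t^2$ is affine in $\epsilon^2_{t-1},\dots,\epsilon^2_{t-r}$, with slopes $\pi_i-\pi_i^\circ$. By (b), its mean square over the cube is at least $ce'^2$. By Lemma C.1, the difference also equals $(\alpha_0-\alpha_0^\circ)/\mathcal B(1)+O(e')$. So the mean square is at least $ce^2$, and the conditional mean $\mu_t$ of $\chi_t$ is at least $ce^2$.

By Lemma B.2(ii), $S_{t-r}\le C_1$ for at least $n/2$ of the times $t$, if $C_1$ is large. Apply Lemma B.1(a) to $\chi_t-\mu_t$ along each residue class modulo $r+1$, with $\lambda=1/2$ and $\nu_t\le\mu_t$. This gives
$$\sum\chi_t\ge\tfrac12\sum\mu_t-C\log n\ge cne^2-C\log n.\qquad∎$$

**Proof of Theorem 1 (III).** By (C.1) and Lemma C.2, at $\theta=\hat\theta$,
$$ne^2\le C\,|F(\theta,\hat\Delta)-F(\theta,0)|+C\log n.\tag{C.2}$$

**(a) The rate $\delta_1$.** By Lemma C.1, the difference in (C.2) is at most $C\delta_1\sum(1+\epsilon_t^2)\le Cn\delta_1$. So we may assume $e\le1/\log n$. Then $v_t(\cdot,0)\asymp\sigma_t^2$ on the segment from $\theta^\circ$ to $\theta$.

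By Lemma C.1, the $t$th summand of $F$ is holomorphic in $\Delta$ on the polydisc $|\Delta_{t-i}|\le c(1+i)^2$. Integrating $\partial_\theta\ell_t$ along the segment bounds it there by $CeH_t(1+\eta_t^2)$. These bounds sum to $O(ne)$, by Lemma B.2(ii) and the Cauchy–Schwarz inequality.

Let $\zeta_u=\partial F/\partial\Delta_u$ at $\Delta=0$. Apply Cauchy's estimates to $z\mapsto F(\theta,z\hat\Delta)$ on $|z|\le c/\delta_1$, and to each summand in each coordinate. They give
$$F(\theta,\hat\Delta)-F(\theta,0)=\sum_u\zeta_u\hat\Delta_u+O(ne\delta_1^2),\qquad|\zeta_u|\le Ce\sum_{t=u}^n\frac{H_t(1+\eta_t^2)}{(1+t-u)^2}.\tag{C.3}$$
Hence $\sum|\zeta_u|\le Cne$ and $\sum\zeta_u^2\le Cne^2\log^2n$. Now (C.2) gives $e\le C\delta_1$, which is Theorem 1(IV) of GBZ.

**(b) Gaining a logarithm.** This step only serves to keep $\bar H$ away from the variance term in (3.2). Let $e\le C\delta_1$ and $M=\log^4n$. Divide $\mathcal Z$ into $O(M/h_1)$ intervals $I$ of length at most $h_1/M$, and choose $x_I\in\mathcal X$ with $x_I^T\beta\in I$.

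If $Z_u\in I$, then (I), (B.1) and the Lipschitz property of $K$ give $l_t(U_u,\hat\beta)-l_t(x_I,\beta)=O(1/(Mnh_1))$. By (B.2) and Lemma B.2(iii),
$$\hat\Delta_u=\Delta^*_u+O(h_1^2+\delta_1/M),\qquad\Delta^*_u=N_I^TW_u\quad(Z_u\in I).$$
Here $N_I=O(\delta_1)$ consists of the first $q+1$ coordinates of $-\sum_tl_t(x_I,\beta)\epsilon_t$. The sum $\sum_u\Delta^*_u$ is a linear form in the errors whose weights are bounded and depend only on the factors. So it is $O(n\omega)$.

Let $\zeta'_u$ be $\zeta_u$ clipped to $[-M\delta_1,M\delta_1]$, and let $\bar\zeta=O(\delta_1)$ be the average of the $\zeta'_u$. Then
$$\sum|\zeta_u-\zeta_u'|\le\sum\zeta_u^2/(M\delta_1)\le Cn\delta_1/\log^2n,$$
$$\sum_u\zeta'_u\Delta^*_u=\bar\zeta\sum_u\Delta^*_u+\sum_IN_I^T\sum_u(\zeta'_u-\bar\zeta)W_u1\{Z_u\in I\}.$$
For fixed $\theta$, the $\zeta'_u$ depend only on the errors. Given the errors, each inner sum has mean zero by stationarity. By Lemma B.1(b) it is $O(M\delta_1n\omega)$, uniformly in $\theta$. The last display is therefore
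$$O(n\delta_1\omega+n\delta_1^2M^2\omega/h_1)=o(n\delta_1^2/\log^2n).$$
Inserting these bounds in (C.3) and (C.2) gives $e^2\le C(eh_1^2+\delta_1^2/\log^2n)$, which is (III). ∎

**Proof of Theorem 1 (IV).** Lemma B.2(i) gives $H_{n+1}\le\log n$. By Lemma C.1 and (III),
$$|\log(\hat\sigma_{n+1}^2/\sigma_{n+1}^2)|\le C(\delta_1+H_{n+1}\|\hat\theta-\theta^\circ\|)\le C(\delta_1+H_{n+1}h_1^2).$$
The right side tends to zero, so (IV) follows. ∎

## Appendix D: Proof of Theorem 2

Apply Lemma B.1(b), with $\pi=h_2^q$, to $K_{x,t}$ and $K_{x,t}W_tW_t^T$. It gives $\|\hat\Sigma_x(x)-\Sigma_x(x)\|_F\le C\delta_2$ uniformly on $\mathcal X_n$. Also $\|\hat\Sigma_x\|\le C$, since $\mathcal X$ is bounded.

Evaluate all functions at $X_n$, and put $\Psi=\Sigma^{-1/2}\Phi$ and $\Gamma=\Sigma^{-1/2}(\hat\Phi-\Phi)$. We have $\Sigma\ge c\,\Phi\Phi^T$ by (B.3), and $\Sigma\ge\Sigma_0\ge cI$. With Theorem 1(II), these give
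$$\|\Psi\|\le C,\qquad\|\Sigma^{-1/2}\Sigma_0^{1/2}\|\le1,\qquad\|\Gamma\|_F^2\le Cp\delta_1^2 .$$
Now
$$\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}=\Gamma\hat\Sigma_x\Gamma^T+(\Psi\hat\Sigma_x\Gamma^T+\Gamma\hat\Sigma_x\Psi^T)+\Psi(\hat\Sigma_x-\Sigma_x)\Psi^T+\Sigma^{-1/2}(\hat\Sigma_0-\Sigma_0)\Sigma^{-1/2}.$$
Up to constants, the squared Frobenius norms of the four terms are at most
$$p^2\delta_1^4,\qquad p\delta_1^2,\qquad\delta_2^2,\qquad\sum_k(\hat\sigma^2_{k,n+1}/\sigma^2_{k,n+1}-1)^2 .$$
Dividing by $p$ and using Theorem 1(IV) proves (3.2).

If $\tau_1>1/5$, then $h_1^4\log^2n=o(\delta_1^2)$, which gives (a). For (b), note that $h_1^4\le\delta_1^2$ and $EH_{k,t}^2\le ES_{k,t}\le C$. ∎

## Appendix E: Proof of Proposition 1

This appendix is not used in the proofs above. Take $q=1$, $\mathcal X=[-1,1]$, $g_k(z)=z^2$, $\Phi=\mathbf 1_p$, the Epanechnikov kernel, and $p\to\infty$ with $p\le\log n$. Let the errors be independent copies of a GARCH(1,1) process with centred standard exponential innovations and parameter $(1,\alpha,\gamma)$, where $\alpha,\gamma>0$ are small. We use
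$$\|\hat\Sigma-\Sigma\|_\Sigma\ge p^{-1/2}\,|\hat\Sigma_{11}/\Sigma_{11}-1|.\tag{E.1}$$

**(i)** Let $\tau_1=\tau_2=0.21$, and give $X_t$ the transition density $(1+xy)/2$. The stationary law is uniform. The $j$-step density is $(1+3^{1-j}xy)/2$, so A2 holds. The first two conditional moments are $x/3$ and $1/3$.

For $x\ge1-ch_2$, smoothing lowers the first moment by at least $c'h_2$ and leaves the second unchanged. The sampling error is $o(h_2)$, so $\hat\Sigma_x(x)-\Sigma_x(x)\ge c''h_2$. The event $\{X_n\ge1-ch_2,\ \sigma_{1,n+1}^2\le C\}$ has probability of order $h_2$. On it, Theorem 1 and (E.1) give $\|\hat\Sigma-\Sigma\|_\Sigma\ge cp^{-1/2}h_2$, which violates (3.1).

**(ii)** Let the $X_t$ be i.i.d. uniform and $\tau_1<1/5=\tau_2$. Then $\mathcal X_n=\mathcal X$, and the right side of (3.1) is $O(h_1^4)$.

Put $a=-h_1^2\int u^2K(u)\,du$. The Taylor remainder of $g_k$ is exactly $h_1^2u_t^2$, and the noise in (B.2) is $o(h_1^2)$. So $\hat\Delta_t=a+o(h_1^2)$ when $|U_t|\le1-h_1$, and $\hat\Delta_t=O(h_1^2)$ always.

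At $(\theta^\circ,0)$, let $D=\partial_\theta\log v_t$. The derivative of $\log v_t$ under a common shift of all errors is $D_0=2\alpha\sum_i\gamma^{i-1}\epsilon_{t-i}/\sigma_t^2$. By (C.3) with $e\to0$ and the ergodic theorem,
$$n^{-1}\partial_\theta Q(\theta^\circ)=aE(DD_0)+o_P(h_1^2).$$
The normalised Hessian, in shrinking neighbourhoods of $\theta^\circ$, tends to the nonsingular matrix $E(DD^T)$. For true errors this is in Francq and Zakoïan (2004, proof of Theorem 2.2), and the uniformly small $\hat\Delta$ does not change the limit. Solving the score equation gives
$$a^{-1}\log(\hat\sigma^2_{1,n+1}/\sigma^2_{1,n+1})\ \xrightarrow{d}\ D_0-D^TE(DD^T)^{-1}E(DD_0).\tag{E.2}$$

The variable $D_0$ and the first two coordinates of $D$ are bounded. The third is not: one very large innovation followed by $j$ very small ones makes it exceed $j/(2\gamma)$. So the limit in (E.2) is unbounded, provided the third regression coefficient is nonzero.

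By continuity, it suffices to check this at $\gamma=0$. There
$$D=\frac{(1,\epsilon^2,\sigma^2)^T}{1+\alpha\epsilon^2},\qquad D_0=\frac{2\alpha\epsilon}{1+\alpha\epsilon^2},$$
where $\epsilon=\sigma\eta$, $\sigma^2=1+\alpha\epsilon'^2$, and $\epsilon'$ is the preceding error. Regress $\epsilon$ on $(1,\epsilon^2)$ with weight $(1+\alpha\epsilon^2)^{-2}$, and call the coefficients $a_1,a_2$. Put
$$R(y)=E\{(y^{1/2}\eta-a_1-a_2y\eta^2)(1+\alpha y\eta^2)^{-2}\}.$$
Then $ER(\sigma^2)=0$, and the third coefficient vanishes only if $\mathrm{cov}(R(\sigma^2),\sigma^2)=0$. As $\alpha\to0$, we have $a_2\to E\eta^3/\mathrm{var}(\eta^2)$, while $\dot R$ stays bounded on $[1,\infty)$ and $\dot R+a_2\to0$ locally uniformly. By dominated convergence,
$$\alpha^{-2}\,\mathrm{cov}(R(\sigma^2),\sigma^2)\to-E\eta^3=-2 .$$
So the coefficient is nonzero if we fix $\alpha$ small and then $\gamma$ small.

For every fixed $M$, the probability that $|\hat\sigma^2_{1,n+1}/\sigma^2_{1,n+1}-1|>Mh_1^2$ is therefore bounded away from zero for large $n$. Since $q=1$, this event does not depend on $p$. Let $p\to\infty$ so slowly that its probability for $M=p$ is at least $1/n$. On this event, outside the exceptional event of Theorems 1 and 2, (E.1) gives $\|\hat\Sigma-\Sigma\|^2_\Sigma\ge cph_1^4$. This violates (3.1). ∎
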